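# A SHORT PROOF OF FINITE TERMINATION FOR THE SAGARA–FUKUSHIMA HYBRID LEAST SQUARES METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Sagara and Fukushima showed that their hybrid method for nonlinear least squares with linear inequality constraints reaches an $\epsilon$-optimal solution in finitely many iterations. Their theorem assumes a bounded level set, linearly independent active constraints, and a reduced Gauss-Newton matrix that is positive definite on the level set. This paper gives a short proof that needs no Cauchy point, Taylor estimate or bound on the scaling matrices. The residuals need only be continuously differentiable, and positive definiteness is used only at the iterates and their limits. An example shows that it cannot be dropped at the limits.

## 1. Introduction

In [8], Sagara and Fukushima extended their method for simple bounds [7] to general linear inequalities, combining interior ellipsoidal trust regions with an active set strategy. Among related methods, Bonnans and Bouhtou [1] analyze interior trust regions for quadratic programs, and Monteiro and Wang [5] do so for convex or concave objectives. Borie, Bastin and Dellacherie [2] combine trust regions with the release of nearly active bounds in a recent least squares solver. These works concern other algorithms, and we know of no proof of the main theorem of [8] besides the original one.

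The problem under consideration is

$$\text{minimize}\quad f(x)=\tfrac12\|F(x)\|^2\qquad\text{subject to}\quad A^Tx\le b,\quad x\ge0, \tag{1.1}$$

where $F:R^n\to R^\ell$ is continuously differentiable, $A\in R^{n\times m}$, $b\in R^m$, and the norm is Euclidean.

The proof in [8] passes to null space coordinates, factors the scaling matrix, estimates the decrease at a Cauchy point, and bounds the scaled reduced gradient from below. A Taylor estimate then shows that steps are accepted once the radius is small. We avoid all of this by working with the length of the step, which is the quantity the algorithm tests. A long step predicts a definite decrease because it minimizes a convex quadratic, and a small trust region contains no long step.

The ingredients are familiar. Proposition 3.1 below is the usual inequality for projection onto a convex set. For ellipsoidal regions it is also implied by Moré's formula for the predicted reduction [6]. Counting accepted and rejected steps separately is standard; see Curtis, Lubberts and Robinson [3]. From [8] we keep the division into finitely or infinitely many accepted steps, and the count of released constraints. A bound on the step by the radius also appears there, as (3.16). Our contribution is the observation that these facts alone prove the theorem.

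Section 2 recalls the algorithm and its assumptions, and Section 3 contains the proof. Section 4 gives the example, which the proof does not use.

## 2. Algorithm

The method maintains a point $x>0$ with slack $y=b-A^Tx>0$, a radius $\Delta\in(0,1)$, and index sets $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,m\}$. Variables indexed by the complements $\bar I$ and $\bar J$ are held fixed, so steps lie in the subspace

$$V(I,J)=\{p\in R^n \mid p_i=0\ (i\in\bar I),\ \ (A^Tp)_j=0\ (j\in\bar J)\}.$$

Write $\nabla F(x)^T$ for the Jacobian of $F$, and put

$$g(x)=\nabla F(x)F(x),\qquad \psi(x,p)=g(x)^Tp+\tfrac12\|\nabla F(x)^Tp\|^2 .$$

In this notation, subproblem (2.4) of [8] reads

$$\begin{array}{ll}\text{minimize}_p & \psi(x,p)\\[2pt] \text{subject to} & p\in V(I,J),\quad \displaystyle\sum_{i=1}^n\Big(\frac{p_i}{x_i}\Big)^2+\sum_{j=1}^m\Big(\frac{(A^Tp)_j}{y_j}\Big)^2\le\Delta^2 .\end{array}\tag{2.1}$$

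Its feasible set is compact, convex and contains $0$, so a solution exists. Every feasible $p$ satisfies $|p_i|\le\Delta x_i$ and $|(A^Tp)_j|\le\Delta y_j$. Hence $x+p$ and its slack are again positive, and

$$\|p\|\le\Delta\|x\|. \tag{2.2}$$

When the step is short, the method computes multipliers $\lambda_{\bar J}$ from

$$A_{I\bar J}^TA_{I\bar J}\lambda_{\bar J}=-A_{I\bar J}^Tg_I(x) \tag{2.3}$$

and tests the inequalities

$$g_{\bar I}(x)+A_{\bar I\bar J}\lambda_{\bar J}\ge-\epsilon_3e,\qquad \lambda_{\bar J}\ge-\epsilon_3e. \tag{2.4}$$

Here subscripts select rows and columns, and $e$ is a vector of ones. As in [8], the point $x$ is called *$\epsilon$-optimal* when the solution of (2.1) has norm below $\epsilon_2$ and (2.4) holds. We state the algorithm with the length test made first, as in the text of [8, Section 2] and the proof of its main theorem.

**Algorithm**

*Initialize.* Fix $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_3)>0$, $0<\mu<\eta<1$, $\gamma>1$ and $\Delta_{max}\in(0,1)$. Start from $x=x^0>0$ with $y>0$ and from $\Delta=\Delta_0\in(0,1)$. Set $I=\{i\mid x_i\ge\epsilon_1\}$ and $J=\{j\mid y_j\ge\epsilon_1\}$.

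*Iterate.* Find a solution $p$ of (2.1). If $\|p\|\ge\epsilon_2$, compute

$$\rho=\frac{f(x+p)-f(x)}{\psi(x,p)}.$$

Then carry out the one action that applies.

- **Accept** ($\|p\|\ge\epsilon_2$ and $\rho\ge\mu$). Replace $x$ by $x+p$ and update $y$. Delete from $I$ and $J$ the indices with $x_i<\epsilon_1$ and $y_j<\epsilon_1$, respectively. If $\rho\ge\eta$, replace $\Delta$ by $\min\{\gamma\Delta,\Delta_{max}\}$.
- **Reject** ($\|p\|\ge\epsilon_2$ and $\rho<\mu$). Halve $\Delta$.
- **Release** ($\|p\|<\epsilon_2$ and (2.4) fails). If the first system in (2.4) fails, move an index of its most violated inequality from $\bar I$ to $I$. Otherwise do the same with the second system, from $\bar J$ to $J$.
- **Stop** ($\|p\|<\epsilon_2$ and (2.4) holds). Return $x$.

The two regularity conditions of [8], numbered (2.6) and (2.7) there, are

$$\operatorname{rank}A_{I\bar J}=|\bar J|, \tag{2.5}$$

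$$\nabla F(x)^Tp\ne0\quad\text{for all nonzero }p\in V(I,J). \tag{2.6}$$

Condition (2.5) makes the solution of (2.3) unique. Condition (2.6) says that the Gauss-Newton matrix $\nabla F(x)\nabla F(x)^T$ is positive definite on $V(I,J)$.

In [8] these are standing assumptions, applied at arbitrary points of the level set $L=\{x\mid f(x)\le f(x^0)\}$; see Proposition 3.1 there. We need less. Let $K$ be the set of triples $(x,I,J)$ at which the algorithm solves (2.1). Let $\operatorname{cl}K$ be its closure, where limits are taken in $x$ with $(I,J)$ fixed. We require (2.6) only on $\operatorname{cl}K$. Since $L$ is closed and the iterates remain in it, as shown below, this covers the setting of [8].

## 3. Convergence

We begin with a lower bound on the predicted decrease.

**Proposition 3.1** *Every solution $p$ of (2.1) satisfies*

$$-\psi(x,p)\ge\tfrac12\|\nabla F(x)^Tp\|^2. \tag{3.1}$$

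**Proof.** The point $tp$ is feasible for $0\le t\le1$, so $t=1$ minimizes $\psi(x,tp)$ on $[0,1]$. The derivative at $t=1$ is therefore nonpositive:

$$g(x)^Tp+\|\nabla F(x)^Tp\|^2\le0 .$$

This is (3.1). □

The main theorem of [8] follows by counting each kind of iteration.

**Theorem 3.1** *Let $\epsilon>0$ be arbitrary. Suppose that $L$ is bounded, that (2.5) holds on $K$, and that (2.6) holds on $\operatorname{cl}K$. Then the algorithm stops at an $\epsilon$-optimal solution of (1.1) after finitely many iterations.*

**Proof.** By (2.6) and (3.1), $\psi(x,p)<0$ whenever $\|p\|\ge\epsilon_2$. Thus $\rho$ is well defined and accepted steps decrease $f$. The iterates therefore stay in $L$, and $\operatorname{cl}K$ is compact.

There are finitely many pairs $(I,J)$, so the set of $(x,I,J,p)$ with $(x,I,J)\in\operatorname{cl}K$, $p\in V(I,J)$ and $\|p\|=1$ is also compact. On this set the continuous function $\|\nabla F(x)^Tp\|$ is positive by (2.6), and hence at least some $\sigma>0$. By (3.1), every accepted step satisfies

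$$f(x)-f(x+p)\ \ge\ -\mu\psi(x,p)\ \ge\ \tfrac12\mu\sigma^2\epsilon_2^2. \tag{3.2}$$

Since $f\ge0$, only finitely many steps are accepted.

After the last accepted step, or from the start if there is none, $x$ is fixed, $I$ and $J$ never shrink, and $\Delta$ never grows. Each release enlarges $I$ or $J$, so at most $n+m$ releases follow. Each rejection halves $\Delta$, and by (2.2) it can occur only while

$$\epsilon_2\le\|p\|\le\Delta\|x\|. \tag{3.3}$$

Hence only finitely many rejections follow. The algorithm must therefore stop, which it does only at an $\epsilon$-optimal point. □

**Remark 3.1** The same proof gives explicit bounds. Let $M\ge\epsilon_2$ bound $\|x\|$ on $L$. Since $\Delta<1$, (3.3) allows at most $\lceil\log_2(M/\epsilon_2)\rceil$ rejections before the next acceptance or stop, and there are at most $n+m$ releases in that time. With (3.2), the number of iterations is at most

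$$\Big(1+\frac{2f(x^0)}{\mu\sigma^2\epsilon_2^2}\Big)\Big(n+m+1+\Big\lceil\log_2\frac{M}{\epsilon_2}\Big\rceil\Big).$$

In general $\sigma$ depends on the run. If the Jacobian has full column rank throughout $L$, we may take for $\sigma$ the minimum over $L$ of its smallest singular value. Inequality (3.3) also shows that $\Delta\ge\min\{\Delta_0,\Delta_{max},\epsilon_2/(2M)\}$ at every iteration.

**Remark 3.2** Two properties used in the original proof are not needed here. The first is $f\in C^2$, which is invoked for (3.20) of [8] although the problem is posed with $F\in C^1$. The second is that $x_i\ge\epsilon_1$ on $I$ and $y_j\ge\epsilon_1$ on $J$, which is used there to bound the scaling matrix. This property fails immediately after a release, because the released variable is below $\epsilon_1$. The proof above covers those iterations as well.

## 4. An example

We show that the theorem becomes false if (2.6) is assumed only on $K$, even for $F\in C^\infty$. The construction prescribes the iterates and fits a function to them. Mascarenhas [4] uses this device for the Gauss-Newton method with line searches.

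Let $n=m=\ell=1$, with constraints $0\le x\le20$. Take the parameters of [8, Section 4], namely $\epsilon_1=10^{-3}$, $\epsilon_2=\epsilon_3=10^{-4}$, $\mu=0.3$, $\eta=0.7$, $\gamma=1.2$ and $\Delta_{max}=0.99$. Let $\Delta_0=0.99$. For $k\ge0$ put

$$a_k=10+(-1)^k(1+2^{-k}),\qquad c_k=2^{-k^2}.$$

Choose a smooth function $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$. Choose a smooth function $h$ that vanishes on $[7,13]$ and tends to infinity with $|x|$. Define

$$F(x)=h(x)+\sum_{k\ge0}c_k\,\chi\big(2^{k+2}(x-a_k)\big)\,\frac{a_{k+1}-x}{a_{k+1}-a_k}.$$

The terms of the series have disjoint supports in $[7,13]$. For each fixed $r$, the $r$th derivative of the $k$th term is uniformly $O(2^{rk-k^2})$. Hence $F$ is smooth, the level sets of $f$ are bounded, and

$$F(a_k)=c_k,\qquad F'(a_k)=-\frac{c_k}{a_{k+1}-a_k}\ne0 .$$

Suppose that $x=a_k$, $\Delta=0.99$ and $I=J=\{1\}$. Then (2.5) and (2.6) hold. The unique unconstrained minimizer of $\psi(x,\cdot)$ is $p=a_{k+1}-a_k$, and $2<|p|\le3.5$. Since $x,y\ge8$ and $2(3.5/8)^2<\Delta^2$, this $p$ solves (2.1). Moreover

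$$\rho=1-(c_{k+1}/c_k)^2\ge\tfrac34>\eta .$$

The algorithm therefore moves to $a_{k+1}$ with $\Delta$, $I$ and $J$ unchanged. Started at $x^0=a_0$, it never stops. The only hypothesis of Theorem 3.1 that fails is (2.6) at the limit points $9$ and $11$, where $F'$ vanishes.

## 5. Concluding Remark

Finite termination rests on two facts about a step of length at least $\epsilon_2$: it predicts a fixed decrease, and it requires a radius bounded away from zero. The proof uses no other property of the shape of the trust region than (2.2) and the feasibility of the segment from $0$ to $p$. It is also independent of the rule that selects the released index. As in [8], the conclusion is $\epsilon$-optimality in the sense of Section 2, and no separate estimate of the distance to a Kuhn-Tucker point is asserted.
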